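\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{One incoherent feedforward circuit defeats every growth rate,\\
from almost every initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Sontag's model of immune control, an incoherent feedforward loop (IFFL)
fails to eliminate a population whose growth rate is too large. This paper
shows that cooperativity can remove the limitation. We consider an IFFL whose
response is proportional to the $n$th power of the sensed ratio, without
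saturation, and passes through $m$ linear stages. The growth rate may be any
prescribed continuous function of time of subexponential size. If
$2\le m\le n-1$, then from almost every initial state the growth exponent of the
controlled population is at most its value at the Hopf point of the
constant-rate system. This bound is sharp and is negative for large gain; for
all other $m,n\ge1$ there is no finite bound. With white noise in the growth
rate, the bound holds almost surely from every positive initial state. For
$2\le m<n-1$ and suitable parameters, the regions of elimination are
disconnected, although the circuit has no positive feedback. The proofs rest on
a converse to the secant condition: in a time-varying cyclic negative feedback
system with nonnegative decay rates and subexponentially growing solutions, a
suitably averaged Jacobian has no unstable eigenvalue along almost every
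solution.
\end{abstract}

\section{Introduction}

This paper determines how fast a population can grow under the control of a
cooperative incoherent feedforward loop (IFFL). The system of interest is
\begin{subequations}\label{sys}
\begin{align}
\dot x &= -ax+bu, \label{sysa}\\
\dot z_1 &= c\,(u/x)^n-\delta_1z_1,\qquad
\dot z_i=z_{i-1}-\delta_iz_i\quad(2\le i\le m),\qquad y=z_m, \label{sysb}\\
\dot u &= (\lambda(t)-\kappa y)\,u. \label{sysc}
\end{align}
\end{subequations}
Here $a,b,c,\kappa,\delta_1,\dots,\delta_m$ are positive constants, the integer
$m\ge1$ counts the stages of the response, and the real number $n\ge1$ is its
cooperativity. All state variables are positive. The function $\lambda$ is a
\emph{growth law}, by which we mean a continuous function $[0,\infty)\to\R$,
prescribed in advance, such that
\[
L(t):=1+\max_{0\le s\le t}|\lambda(s)|
\]
is subexponential: $t^{-1}\ln L(t)\to0$. Constants, periodic functions and
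polynomials all qualify.

The case $m=n=1$, with constant $\lambda$, was introduced by Sontag
\cite{Sontag16,Sontag17} as a model of an immune system that reacts to change.
In that reading $u$ is a pathogen or tumor, $x$ is a regulatory component, and
$y$ is an effector; the additional stages in \eqref{sysb} may stand for the
maturation of effectors. The circuit adapts perfectly, so that a constant
antigen of any size elicits only a baseline response. Sontag proved that $u\to0$
when $\lambda$ is less than $\kappa$ times this baseline, and that $u\to\infty$
when it is greater. He also found that making $y$ bistable, by positive
feedback, can open a second window of elimination. Sufficiently fast growth
escapes in both versions. One is led to ask whether this is the unavoidable
price of tolerating all constant inputs.

We show that it is not. Let $\mu=\limsup_{t\to\infty}t^{-1}\ln u(t)$ be the
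growth exponent of a solution. Define the \emph{worst-case exponent} $\mu^*$ as
the smallest number, possibly $+\infty$, with this property: for every growth
law, $\mu\le\mu^*$ for Lebesgue almost every initial state. Our main result,
Theorem~\ref{thm:main}, evaluates it for all parameters:
\begin{equation}\label{formula}
\mu^*=\begin{cases} bp_H-a & \text{if } 2\le m\le n-1,\\
+\infty & \text{otherwise,}\end{cases}
\end{equation}
where $p_H$ is the first $p>0$ at which the polynomial
\begin{equation}\label{chi}
\chi_p(s)=(s+bp)\,Q(s)+n\kappa c\,p^n,\qquad Q(s):=(s+\delta_1)\cdots(s+\delta_m),
\end{equation}
fails to be Hurwitz. In the first case, $\mu^*<0$ whenever $\kappa$ is large
enough. For example, $\mu^*=-1/2$ for
\begin{equation}\label{example}
\dot x=-x+u,\qquad \dot z=(u/x)^3-z,\qquad \dot y=z-y,\qquad
\dot u=(\lambda(t)-12y)\,u .
\end{equation}
This three-species controller has no feedback among its species, and its output
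returns to $y=1$ under every constant input. Nevertheless, it achieves
$u(t)\le e^{-t/2+o(t)}$ from almost every initial state, whether $\lambda(t)$ is
$1$, $10^6$, or $t^{100}$.

The exceptional null set cannot be dispensed with, but any amount of white noise
in the growth rate removes it (Theorem~\ref{thm:noise}). A saturating response
must of course lose to large $\lambda$. For $2\le m<n-1$, small $a$, and a high
saturation level, it yields the sequence of elimination, proliferation,
elimination (from almost every state), and proliferation that was found in
\cite{Sontag16}, now without positive feedback (Theorem~\ref{thm:four}). As in
\cite{Sontag16}, the ratio $u/x$ is assumed to be sensed at all concentrations,
and density-dependent growth is not considered.

Controllers that cope with an unknown growth rate are classical in adaptive
control, where one uses a gain that integrates the error or one that enforces a
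prescribed envelope; see \cite{Nussbaum,BIR}. Our circuit has neither. It is
closer in spirit to self-oscillating adaptive systems \cite{AW}, in which a limit
cycle adjusts the effective loop gain, and which are usually analyzed by the
describing function approximation.

Our tool is a general theorem on cyclic negative feedback systems
(Theorem~\ref{thm:avg}). The secant condition \cite{TO,Thron,Sontag06} deduces
stability from a bound on the loop gain. We prove that, if solutions grow
subexponentially, then a gain bound of this kind holds automatically, on average,
along almost every solution, even under time-dependent forcing. For autonomous
systems, Poincar\'e--Bendixson theorems are available \cite{MS,WM}, including
versions for almost all orbits \cite{WYZ} and criteria for convergence to
periodic orbits \cite{KGM}. These describe limit sets rather than time averages.
Like that theory, we use the positivity of second compound matrices; see also
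\cite{Muldowney,MN} for compounds and their use in estimating areas and Floquet
multipliers. Our Lemma~\ref{lem:lower} combines ideas from the lower bounds of
Clairambault, Gaubert and Perthame \cite{CGP} and of Mierczy\'nski
\cite{Mierczynski} for cooperative linear systems. The former involves geometric
time averages, and the latter gains only from cycles of length two, whereas we
need the arithmetic time average of a quantity attached to the whole loop.

\section{Responses to inputs, and exponential solutions}

Throughout, we write
\[
N:=m+1,\qquad p:=u/x,\qquad w:=\ln p,\qquad
\av{f}_t:=\frac1t\int_0^tf(s)\,ds .
\]
The letter $C$ denotes positive constants whose value may change.

If $u$ is regarded as an external input, then $\dot p=p\,(a+\dot u/u-bp)$. Thus,
as in \cite{Sontag16}, when $\dot u/u$ tends to a limit $\bar v>-a$, we have
$p\to(a+\bar v)/b$ and
\[
y(t)\to\frac{c}{Q(0)}\Big(\frac{a+\bar v}{b}\Big)^n
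\]
from every initial state. Taking $\bar v=0$ gives perfect adaptation.

In closed loop, the reduction of \cite{Sontag16} gives a system on
$\R\times(0,\infty)^m$:
\begin{equation}\label{red}
\dot w=a+\lambda(t)-be^w-\kappa z_m,\qquad
\dot z_1=ce^{nw}-\delta_1z_1,\qquad \dot z_i=z_{i-1}-\delta_iz_i .
\end{equation}
The original variables are recovered from
\begin{equation}\label{recover}
\frac1t\ln\frac{x(t)}{x(0)}=b\av{p}_t-a,\qquad u=px .
\end{equation}
So our task is to bound the time average of $p$.

\begin{lemma}\label{lem:apriori}
Solutions exist and remain positive for all $t\ge0$. For each compact set of
initial states there is a constant $C$, independent of the growth law, such that
\[
p(t)\le CL(t),\qquad z_i(t)\le CL(t)^n,\qquad |w(t)|\le C(1+t)L(t)^n .
\]
\end{lemma}

\begin{proof}
Positivity is immediate from \eqref{red} and \eqref{recover}. On $[0,t]$ we have
$\dot p<0$ whenever $p>(a+L(t))/b$, which gives the first bound. The second
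follows for $z_1,\dots,z_m$ in turn. Hence $|\dot w|\le CL^n$, which gives the
third. These bounds exclude escape in finite time.
\end{proof}

The Jacobian of \eqref{red} depends only on $p$, and in particular it does not
involve $\lambda$. We call it $J(p)$. Its characteristic polynomial is
$\chi_p$. We set
\[
p_H:=\inf\{p>0:\ \chi_p\text{ is not Hurwitz}\},
\]
with $\inf\emptyset=\infty$.

\begin{lemma}\label{lem:hopf}
For all parameters, $p_H>0$ and $\mu^*\ge bp_H-a$. If $m=1$, then $p_H=\infty$.
If $2\le m\le n-1$, then $p_H<\infty$, and $\chi_{p_H}$ has a pair of nonzero
imaginary roots and no root with positive real part.
\end{lemma}

\begin{proof}
As $p\to0$, $\chi_p(s)\to sQ(s)$. For small $p$, therefore, $m$ roots are near
the points $-\delta_i$ and the remaining one is real. It is negative, because
$\chi_p$ has positive coefficients. So $p_H>0$.

Let $0<\bar p<p_H$. For the constant growth law
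\begin{equation}\label{constlaw}
\lambda=b\bar p-a+\kappa c\,\bar p^{\,n}/Q(0),
\end{equation}
system \eqref{red} has an asymptotically stable equilibrium with $p=\bar p$. By
\eqref{recover}, $\mu=b\bar p-a$ on an open set of initial states. Hence
$\mu^*\ge bp_H-a$. If $m=1$, then $\chi_p$ is a quadratic with positive
coefficients and is always Hurwitz.

Now let $n\ge N\ge3$, and put $\gamma=(n\kappa cp^n)^{1/N}$. As $p\to\infty$,
\[
\gamma^{-N}\chi_p(\gamma\zeta)\to\zeta^N+b_0\zeta^{N-1}+1
\]
for some $b_0\ge0$. The limit has a root with positive real part. If $b_0=0$,
this is $e^{i\pi/N}$. If $b_0>0$, the roots satisfy $\sum1/\zeta_j=0$, so if all
were in the closed left half-plane then all would be imaginary, contradicting
$\sum\zeta_j=-b_0$. Thus $p_H<\infty$. The last assertion follows from
continuity of the roots and $\chi_{p_H}(0)>0$.
\end{proof}

As a constant $\lambda$ increases, so does the exponent $b\bar p-a$ of the
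exponential solution, until this solution loses stability at $\bar p=p_H$. One
then expects a response in bursts, which a convex nonlinearity rewards with a
larger mean output. This suggests that $bp_H-a$ could be an upper bound, but a
local calculation cannot deal with large oscillations or with time-varying
$\lambda$. The next section supplies the global argument.

\section{A converse to the secant condition}

In this section $N\ge3$ is arbitrary. Consider a system
\begin{equation}\label{cyc}
\dot\xi=F(t,\xi)
\end{equation}
on an open convex set $\Omega\subseteq\R^N$, with $F$ and
$\partial F/\partial\xi$ continuous. We assume that the solutions
$\varphi_t(\xi)$, started at time $0$, stay in $\Omega$ for all $t\ge0$, and
that the Jacobian has everywhere the cyclic negative feedback form
\begin{equation}\label{form}
J=\begin{pmatrix}
-d_1&&&-g_N\\ g_1&-d_2&&\\ &\ddots&\ddots&\\ &&g_{N-1}&-d_N
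\end{pmatrix},\qquad g_1,\dots,g_N>0 .
\end{equation}
We write $d=(d_1,\dots,d_N)$ and $\gamma=(g_1\cdots g_N)^{1/N}$. The
characteristic polynomial of $J$ is $\prod_i(s+d_i)+\gamma^N$. Let $r(d,\gamma)$
denote the sum of the two largest real parts of its roots, counted with
multiplicity. This is a continuous function. For a compact box
$\cB\subset\Omega$ with sides parallel to the axes, let
\[
R_\cB(t):=1+\max_{\xi\in\cB}|\varphi_t(\xi)|_\infty .
\]

We first recall some facts about compound matrices \cite{Muldowney,WM}. If
$\Phi(t)$ is the transition matrix of a linear system with continuous matrix
$J(t)$, then the matrix $\Phi^{(2)}(t)$ of its $2\times2$ minors is the
transition matrix for $J^{[2]}(t)$. The latter is defined on the basis
$e_i\wedge e_j$, $i<j$, by
$J^{[2]}(e_i\wedge e_j)=Je_i\wedge e_j+e_i\wedge Je_j$. Its eigenvalues are the
sums of two eigenvalues of $J$.

For $J$ as in \eqref{form}, $J^{[2]}$ is described by a graph whose vertices are
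the two-element subsets $I$ of $\{1,\dots,N\}$, with indices read modulo $N$.
Whenever $i\in I$ and $i+1\notin I$, draw an \emph{arrow of type $i$} from $I$
to the set $I'$ obtained by replacing $i$ with $i+1$. Then
\[
J^{[2]}_{I'I}=g_i\ \text{ for each such arrow},\qquad
J^{[2]}_{II}=-\sum_{i\in I}d_i,
\]
and the other entries vanish. The sign is positive for type $N$ as well, since
$e_j\wedge(-e_1)=e_1\wedge e_j$. The graph is strongly connected: any pair can be
made adjacent, an adjacent pair can be moved around the cycle, and its leading
element can then be advanced to any other position. Thus $J^{[2]}$ is
irreducible with nonnegative off-diagonal entries, and all $2\times2$ minors of
$\Phi(t)$ are positive for $t>0$.

The first lemma says that the flow cannot expand much area, because it cannot
fold coordinate planes.

\begin{lemma}\label{lem:area}
For $t>0$, the integral over $\cB$ of each $2\times2$ minor of $D\varphi_t$ is at
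most $CR_\cB(t)^2$, where $C$ depends only on $\cB$.
\end{lemma}

\begin{proof}
Consider the minor with rows $I$ and columns $I'$. Freeze the initial
coordinates outside $I'$, and let $\Psi$ be the planar map that takes the
$I'$-coordinates of $\xi$ to the $I$-coordinates of $\varphi_t(\xi)$. The minor
is the Jacobian determinant of $\Psi$.

We claim that $\Psi$ is injective. The difference of two solutions satisfies a
linear system whose matrix is the average of $\partial F/\partial\xi$ over the
segment joining them. This matrix again has the form \eqref{form}, so the
$(I,I')$ submatrix of its transition matrix is invertible. A nonzero initial
difference supported on $I'$ therefore produces a nonzero difference in the
$I$-coordinates, as claimed.

The integral of the minor over the two free coordinates is thus the area of the
image of $\Psi$, which is at most $4R_\cB(t)^2$. It remains to integrate over
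the frozen coordinates.
\end{proof}

The second lemma says that a large loop gain forces areas to expand.

\begin{lemma}\label{lem:lower}
Fix $d^\circ\in\R^N$ and $\gamma^\circ>0$. There are a linear function
\[
\ell(d,\gamma)=\beta\gamma-\alpha\cdot d,\qquad
\beta>0,\quad \alpha_i>0,\quad \textstyle\sum_i\alpha_i=2,
\]
with $\ell(d^\circ,\gamma^\circ)=r(d^\circ,\gamma^\circ)$, and positive vectors
$v,v^*$, such that for every continuous $J(t)$ of the form \eqref{form},
\begin{equation}\label{lower}
v^*\cdot\Phi^{(2)}(t)\,v\ \ge\ \exp\int_0^t\ell(d(s),\gamma(s))\,ds .
\end{equation}
Moreover, $\ell\le r$ everywhere. For $d^\circ=0$ and $\gamma^\circ=1$, one has
$\alpha_i=2/N$ and $\beta=2\cos(\pi/N)$.
\end{lemma}

\begin{proof}
Let $J^\circ$ be the matrix \eqref{form} with $d=d^\circ$ and all
$g_i=\gamma^\circ$. By the Perron--Frobenius theorem,
$r^\circ:=r(d^\circ,\gamma^\circ)$ is a simple eigenvalue of $(J^\circ)^{[2]}$,
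with positive right and left eigenvectors $v$ and $v^*$. Normalize them by
$v^*\cdot v=1$, and put
\[
\pi_I:=v^*_Iv_I,\qquad \alpha_i:=\sum_{I\ni i}\pi_I .
\]
Assign to each arrow $e:I\to I'$ the flow $f_e:=\gamma^\circ v^*_{I'}v_I$. The
two eigenvector equations say that the flow into $I$ and the flow out of $I$ both
equal $\pi_I(r^\circ+\sum_{i\in I}d_i^\circ)$. So the flow is conserved at each
vertex, and its total is $f:=\sum_ef_e=r^\circ+\alpha\cdot d^\circ$. With
$\beta:=f/\gamma^\circ$, we have $\ell(d^\circ,\gamma^\circ)=r^\circ$.

The arrows that enter the collection $\{I: i\in I\}$ are exactly those of type
$i-1$, and the arrows that leave it are exactly those of type $i$. By
conservation, each type carries the same total flow, namely $f/N$.

Write the positive vector $\Phi^{(2)}(t)v$ as $(v_I\rho_I(t))_I$, so that
$\rho_I(0)=1$, and write $g_e=g_i$ for an arrow $e$ of type $i$. By the weighted
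arithmetic--geometric mean inequality,
\[
\frac{d}{dt}\sum_I\pi_I\ln\rho_I+\alpha\cdot d
=\sum_{e:I\to I'}f_e\,\frac{g_e\,\rho_I}{\gamma^\circ\rho_{I'}}
\ \ge\ f\prod_{e:I\to I'}\Big(\frac{g_e\,\rho_I}{\gamma^\circ\rho_{I'}}\Big)^{f_e/f}
=\beta\gamma .
\]
In the last step, the factors $\rho_I$ cancel by conservation of flow, and each
$g_i$ appears with total exponent $1/N$. Since
$v^*\cdot\Phi^{(2)}v=\sum_I\pi_I\rho_I\ge\exp\sum_I\pi_I\ln\rho_I$, integration
gives \eqref{lower}.

For constant $J$, comparing growth rates in \eqref{lower} gives $\ell\le r$. If
$d^\circ=0$ and $\gamma^\circ=1$, then $(J^\circ)^{[2]}$ is invariant under
rotation of the indices. Hence so is $\pi$, and all $\alpha_i$ are equal. In
this case $\beta=r(0,1)=2\cos(\pi/N)$.
\end{proof}

Below, $d$ and $\gamma$ are evaluated along the solution that starts at $\xi$.

\begin{theorem}\label{thm:avg}
Consider a system \eqref{cyc} as above, with Jacobian of the form \eqref{form}.
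\begin{enumerate}
\item[(i)] For each function $\ell$ from Lemma~\ref{lem:lower} and each box
$\cB$, there is a constant $C$, independent of $F$ and $t$, such that
\begin{equation}\label{moment}
\int_\cB\exp\Big(\int_0^t\ell(d,\gamma)\,ds\Big)\,d\xi\ \le\ CR_\cB(t)^2 .
\end{equation}
\item[(ii)] Suppose that $R_\cB$ is subexponential for every box $\cB$. Then, for
almost every initial state, each limit point $(\bar d,\bar\gamma)$, with
$\bar\gamma>0$, of the sequence $(\av{d}_k,\av{\gamma}_k)$, $k=1,2,\dots$,
satisfies $r(\bar d,\bar\gamma)\le0$. If all $\bar d_i\ge0$, then
\[
(s+\bar d_1)\cdots(s+\bar d_N)+\bar\gamma^N
\]
has no root with positive real part.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply \eqref{lower} to $\Phi=D\varphi_t(\xi)$, integrate over $\cB$,
and use Lemma~\ref{lem:area}.

For (ii), let $\varepsilon>0$. By \eqref{moment}, the series
$\sum_k\exp(k\av{\ell(d,\gamma)}_k-\varepsilon k)$ is integrable over $\cB$, so
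it converges almost everywhere. Using countably many boxes and values of
$\varepsilon$, we obtain
\begin{equation}\label{ae}
\limsup_{k\to\infty}\ \av{\ell(d,\gamma)}_k\le0
\quad\text{for almost every }\xi\in\Omega .
\end{equation}
Outside a single null set, this holds for all the functions $\ell$ associated
with rational $(d^\circ,\gamma^\circ)$. At a limit point, therefore,
\[
0\ \ge\ \ell(\bar d,\bar\gamma)
=r(d^\circ,\gamma^\circ)+\beta(\bar\gamma-\gamma^\circ)-\alpha\cdot(\bar d-d^\circ).
\]
Let $(d^\circ,\gamma^\circ)\to(\bar d,\bar\gamma)$. Both $\alpha$ and
$\beta=(r^\circ+\alpha\cdot d^\circ)/\gamma^\circ$ stay bounded, so
$r(\bar d,\bar\gamma)\le0$. If all $\bar d_i\ge0$, the polynomial has no positive
real root. A root with positive real part would then come with its conjugate,
and would make $r(\bar d,\bar\gamma)$ positive.
\end{proof}

For a bounded integrand, the restriction to integer times in \eqref{ae} is
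immaterial. The choice $d^\circ=0$, $\gamma^\circ=1$ then gives an averaged
secant condition.

\begin{corollary}\label{cor:secant}
Suppose that every $R_\cB$ is subexponential and that the Jacobian is bounded
along each solution. Then, for almost every initial state,
\[
\limsup_{t\to\infty}\
\Big\langle\gamma-\sec\Big(\frac\pi N\Big)\,\frac{d_1+\dots+d_N}{N}\Big\rangle_t\le0 .
\]
\end{corollary}

\section{IFFL's as controllers for all growth rates}

\subsection{The worst-case exponent}

We return to system \eqref{sys} and prove \eqref{formula}, together with an
estimate that is valid at finite times.

\begin{theorem}\label{thm:main}
\
\begin{enumerate}
\item[(i)] Suppose that $2\le m\le n-1$. Then $\mu^*=bp_H-a$, and $\mu^*<0$ if and
only if $\chi_{a/b}$ has a root with positive real part. Furthermore, there is a
$\theta>0$, depending only on the constants in \eqref{sys}, such that for each
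compact set $S$ of positive initial states,
\begin{equation}\label{finite}
\int_Su(t)^\theta\ \le\ C\,(1+t)^2L(t)^{2n+\theta}\,e^{\theta\mu^*t}.
\end{equation}
The integral is over initial states, and $C$ is independent of $t$ and of the
growth law.
\item[(ii)] Suppose that $m=1$ or $n<m+1$. Then $\mu^*=+\infty$. In fact, for
each $M$ there is a periodic growth law for which $\mu>M$ on a nonempty open set
of initial states.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\mu_H=bp_H-a$. The Jacobian $J(p)$ of \eqref{red} has the form
\eqref{form}, with $g_1=ncp^n$, $g_N=\kappa$, and the other $g_i$ equal to $1$.
Thus
\[
d(p)=(bp,\delta_1,\dots,\delta_m),\qquad \gamma(p)=(n\kappa c)^{1/N}p^{n/N}.
\]
Apply Lemma~\ref{lem:lower} with $(d^\circ,\gamma^\circ)=(d(p_H),\gamma(p_H))$,
and put $\psi(p):=\ell(d(p),\gamma(p))$. Since $n\ge N$, the function $\psi$ is
convex on $[0,\infty)$. Clearly $\psi(0)<0$, while
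$\psi(p_H)=r(d^\circ,\gamma^\circ)=0$ by Lemma~\ref{lem:hopf}. Hence
$\theta:=\psi'(p_H)/b$ is positive, and
\begin{equation}\label{tangent}
\psi(p)\ \ge\ \theta b\,(p-p_H)\qquad\text{for all }p>0 .
\end{equation}
Combining this with \eqref{recover}, we find that along every solution
\[
\exp\int_0^t\psi(p(s))\,ds\ \ge\ \Big(\frac{x(t)}{x(0)}\Big)^\theta e^{-\theta\mu_Ht}.
\]
Now cover $S$ by finitely many boxes in the coordinates $(x,w,z)$, and apply
\eqref{moment} to system \eqref{red} for each fixed $x(0)$. With the bounds of
Lemma~\ref{lem:apriori}, this gives
\begin{equation}\label{xmoment}
\int_Sx(t)^\theta\ \le\ C\,(1+t)^2L(t)^{2n}e^{\theta\mu_Ht}.
\end{equation}
Since $u=px\le CLx$, we obtain \eqref{finite} with $\mu_H$ in place of $\mu^*$.

By \eqref{xmoment}, the series
$\sum_kx(k)^\theta e^{-\theta(\mu_H+\varepsilon)k}$ is integrable over $S$ for
each $\varepsilon>0$. Therefore $\limsup_kk^{-1}\ln x(k)\le\mu_H$ almost
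everywhere. Because $e^{at}x(t)$ is increasing, $u(t)\le CL(k)\,x(k)$ for
$k-1\le t\le k$. So $\mu\le\mu_H$ almost everywhere, for every growth law.
Together with Lemma~\ref{lem:hopf}, this proves $\mu^*=\mu_H$.

For $p\le p_H$, the polynomial $\chi_p$ has no root with positive real part. For
$p>p_H$ it has one, since $r(d(p),\gamma(p))\ge\psi(p)>0$ by \eqref{tangent}. As
$\mu^*<0$ means $a/b>p_H$, the sign criterion follows.

\medskip
(ii) If $m=1$, the constant laws \eqref{constlaw} suffice. Suppose that $N\ge3$
and $n<N$. We construct a stable periodic solution of \eqref{red} on which $p$
has a large mean, by alternating short spikes with periods of rest.

Fix $p_0\in(0,p_H)$, so that $\|e^{tJ(p_0)}\|\le Ce^{-\varepsilon_0t}$ for some
$\varepsilon_0>0$. Let $P$ be large and $\gamma=\gamma(P)$. Let $T$ be the
diagonal matrix with $T_1=1$ and $T_{i+1}=T_ig_i/\gamma$, where the $g_i$ are
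those of $J(P)$. Then
\[
T^{-1}J(P)T=-\operatorname{diag}d(P)+\gamma\Pi,
\]
with $\Pi$ a signed permutation matrix. Solutions of the corresponding linear
system grow in Euclidean norm at rate at most $\gamma$. The entries of $T$ are
constant multiples of powers of $P$. Hence $\|e^{J(P)/\gamma}\|\le CP^k$, with
$C$ and $k>0$ independent of $P$.

Let $\hat p$ be the periodic function that equals $P$ for a time $1/\gamma$, and
then $p_0$ for a time $\tau=(k+1)\varepsilon_0^{-1}\ln P$. The transition matrix
for $J(\hat p(t))$ over one period has norm at most $C/P$. The mean of $\hat p$ is
at least
\[
\frac{P/\gamma}{\tau+1/\gamma}\ \ge\ \frac{P^{1-n/N}}{C\ln P},
\]
which tends to infinity. Choose $P$ so that the norm is less than $1$ and the
mean exceeds $(M+a)/b$. By Gronwall's inequality, both properties survive when
$\hat p$ is replaced by a smooth periodic function with values in $[p_0,P]$ that
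is close enough to it in $L^1$. Make this replacement.

Let $\hat z$ be the positive periodic solution of the linear equations
\eqref{sysb} with $u/x=\hat p$, and define
\[
\lambda(t):=\frac{d}{dt}\ln\hat p(t)-a+b\hat p(t)+\kappa\hat z_m(t).
\]
Then $(\ln\hat p,\hat z)$ is a periodic solution of \eqref{red}, and the
derivative of the period map there has norm less than $1$. It therefore attracts
an open set of initial states. On this set $p(t)-\hat p(t)\to0$, so $\mu>M$ by
\eqref{recover}.
\end{proof}

\subsection{Consequences}

The sign criterion in part (i) holds for all large $\kappa$, since the roots of
$\chi_{a/b}$, divided by $\gamma(a/b)$, tend to the $N$th roots of $-1$ as
$\kappa\to\infty$. For the smallest admissible circuit it is explicit. By the
Routh--Hurwitz criterion, for positive $d_i$ and $g$, the cubic
$(s+d_1)(s+d_2)(s+d_3)+g$ has a root with positive real part exactly when
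$g>(d_1+d_2)(d_1+d_3)(d_2+d_3)$.

\begin{corollary}
Let $m=2$ and $n\ge3$. There is an $\varepsilon>0$ such that, for every growth
law, $u(t)=O(e^{-\varepsilon t})$ from almost every initial state, if and only if
\[
n\kappa c\,(a/b)^n>(a+\delta_1)(a+\delta_2)(\delta_1+\delta_2).
\]
\end{corollary}

In example \eqref{example}, $p_H$ is the positive root of $36p^3=2(1+p)^2$. Thus
$p_H=1/2$ and $\mu^*=-1/2$.

\begin{remark}
Suppose that $\mu^*<0$, that $|\lambda(t)|\le\bar\lambda$, and that the initial
state is random, with a bounded density supported in $S$. By \eqref{finite} and
Markov's inequality, $u$ is below any given level, with any given probability
less than one, at a time of order $\ln(2+\bar\lambda)$.
\end{remark}

\begin{remark}
The words ``almost every'' are needed. For $\bar p>p_H$, the law
\eqref{constlaw} still admits an unstable solution with $\mu=b\bar p-a>\mu^*$.
The null set also depends on the growth law. Given any one initial state, let
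$y(t)$ be the bounded response to the input $u(0)e^t$. Then the law
$\lambda(t)=1+\kappa y(t)$ makes $u$ grow from that state.
\end{remark}

\begin{remark}
For $2\le m\le n-1$, the almost-everywhere bound $\mu\le bp_H-a$ extends in two
directions. First, one may add to any $\dot z_i$ a bounded, nonnegative,
increasing $C^1$ function of $z_i$, such as the autocatalytic term of
\cite{Sontag16}, and one may replace $\kappa$ by a bounded continuous
$\kappa(t)\ge\kappa$. These changes preserve Lemma~\ref{lem:apriori} and can only
increase $\ell(d,\gamma)$. Second, $u$ may be the sum of the entries of a
positive vector $U$ with $\dot U=A(t)U-\kappa yU$, where $A$ is bounded and
continuous with nonnegative off-diagonal entries. This allows for stages,
compartments, and mutation among equally susceptible clones. Indeed, the
composition $U/u$ evolves independently of $y$, so for each initial composition
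$u$ satisfies \eqref{sysc} with a bounded growth law.
\end{remark}

\section{Adding noise}

Let $B$ be a standard Brownian motion and $\sigma>0$. We add white noise to the
growth rate, replacing \eqref{sysc} by
\begin{equation}\label{noisy}
u(t)=u(0)\exp\Big(\Lambda(t)-\kappa\int_0^ty\,ds\Big),\qquad
\Lambda(t):=\int_0^t\lambda\,ds+\sigma B(t).
\end{equation}
We use H\"ormander's theorem \cite{Hormander} in the following form. A
non-explosive diffusion $d\xi=X_0\,dt+X_1\circ dB$ with smooth coefficients has
absolutely continuous transition probabilities if $X_1$ and the iterated Lie
brackets of $X_0$ and $X_1$ span the tangent space at every point.

\begin{theorem}\label{thm:noise}
Suppose that $2\le m\le n-1$. For every growth law, every $\sigma>0$, and every
positive initial state, the solution of \eqref{sysa}, \eqref{sysb},
\eqref{noisy} satisfies $\mu\le bp_H-a$ with probability one.
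\end{theorem}

\begin{proof}
For a fixed Brownian path, the variables $(w-\sigma B,z)$ satisfy an ordinary
differential equation, continuous in $t$, whose Jacobian is again $J(p)$. We need
a substitute for Lemma~\ref{lem:apriori}. Since $y>0$, variation of constants in
\eqref{sysa} gives
\[
\frac1{p(t)}\ \ge\ \frac{e^{-at-\Lambda(t)}}{p(0)}
+b\int_0^te^{-a(t-s)+\Lambda(s)-\Lambda(t)}\,ds .
\]
The first term bounds $p$ on $[0,1]$. For almost every path there is a $C$ such
that $|B(t)-B(s)|\le C(1+t)(t-s)^{1/3}$ whenever $0\le t-s\le1$. For $t\ge1$, the
integrand is therefore bounded below by a positive constant when
$t-s\le(1+t)^{-3}L(t)^{-1}$. Hence $p(t)\le C(1+t)^3L(t)$, uniformly on compact
sets of initial states. As before, solutions are global, and $z$ and
$w-\sigma B$ obey subexponential bounds.

The proof of Theorem~\ref{thm:main}(i) now shows that, for almost every path,
$\mu\le bp_H-a$ for almost every initial state. By \eqref{recover}, $\mu$ depends
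on the initial state only through $(w,z)$. By Fubini's theorem, the bound holds
almost surely for almost every initial $(w,z)$. The same is true if we start at
time $1$. Since the later increments of $B$ are independent of $(w(1),z(1))$, it
remains to show that this vector has an absolutely continuous distribution.

By the Cameron--Martin theorem, the laws of $\Lambda$ and $\sigma B$ on $[0,1]$
are equivalent, so for this purpose we may assume $\lambda=0$. Then $(w,z)$ is a
diffusion with $X_1=\sigma\partial_w$ and with drift $X_0$ given by \eqref{red}.
We have
\[
[\partial_w,X_0]=-bp\,\partial_w+ncp^n\,\partial_{z_1},\qquad
[\partial_{z_i},X_0]=-\delta_i\,\partial_{z_i}+\partial_{z_{i+1}}\quad(i<m).
\]
The span of $X_1$ and the iterated brackets, with smooth coefficients, is closed
under bracketing with $X_0$. It therefore contains
$\partial_w,\partial_{z_1},\dots,\partial_{z_m}$ in turn, and H\"ormander's
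theorem applies.
\end{proof}

\section{Adding saturation}

Finally, we take $\lambda$ constant, omit the noise, and replace the production
term $cp^n$ in \eqref{sysb} by the Hill function
\begin{equation}\label{hill}
\phi(p)=\frac{cp^n}{1+(p/K)^n},\qquad 0<K\le\infty .
\end{equation}
The case $K=\infty$ is the original system. Throughout this section,
$2\le m<n-1$ and $A:=a+\lambda>0$. As in Lemma~\ref{lem:apriori}, $p$ and $z$ are
bounded and $w=O(1+t)$, uniformly on compact sets of initial states. Also,
$\dot p\le p(A-bp)$ implies
\begin{equation}\label{plimsup}
\limsup_{t\to\infty}p(t)\le A/b .
\end{equation}

\subsection{Fast growth}

We will show that a large growth rate pushes the exponent far below its
worst-case value. For $0\le h\le1$, let
$\cD_h=D(D+h\delta_1)\cdots(D+h\delta_m)$, where $D$ denotes differentiation. We
need a sublevel set estimate of the classical P\'olya--Remez type.

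\begin{lemma}\label{lem:sublevel}
For each $\omega>0$ there is a $C$ with the following property. Suppose that
$0\le h\le1$, $\nu\ge0$, and $V\in C^N[0,1]$, that $\nu\le\cD_hV\le2\nu$ on
$[0,1]$, and that $|V|\le1$ on a set of measure at least $\omega$. Then
$\nu+\|V\|_\infty\le C$.
\end{lemma}

\begin{proof}
Otherwise there are $h_k,\nu_k,V_k$ as in the statement with
$S_k:=\nu_k+\|V_k\|_\infty\to\infty$. The functions $V_k/S_k$ and
$\cD_{h_k}V_k/S_k$ are uniformly bounded. By the interpolation inequalities for
intermediate derivatives, $V_k/S_k$ is bounded in $C^N$. Along a subsequence,
$h_k\to h$, $\nu_k/S_k\to\nu$, and $V_k/S_k\to V$ in $C^{N-1}$, with weak-star
convergence of the $N$th derivatives. Thus $V^{(N-1)}$ is Lipschitz,
$\nu+\|V\|_\infty=1$, and $\nu\le\cD_hV\le2\nu$ almost everywhere.

The function $V$ vanishes at every point that lies in infinitely many of the sets
$\{|V_k|\le1\}$, and these points form a set of measure at least $\omega$. The
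derivative of a Lipschitz function vanishes almost everywhere on its zero set.
Using this $N$ times, we see that $\cD_hV=0$ on a set of positive measure, so
$\nu=0$. But then $\cD_hV=0$ almost everywhere, so $V$ is analytic, and hence
identically zero. This contradicts $\nu+\|V\|_\infty=1$.
\end{proof}

\begin{proposition}\label{prop:fast}
Suppose that $2\le m<n-1$. For each $\varepsilon>0$ there is an $A_0$,
independent of $a$ and $K$, such that if $A_0\le A\le bK/2$, then
$\mu\le-a+\varepsilon$ for almost every initial state.
\end{proposition}

\begin{proof}
All constants in this proof are independent of $a$, $\lambda$, $K$, and the
solution. By \eqref{plimsup}, eventually $p\le K$. From then on, the loop gain of
the reduced system satisfies
\[
\gamma^N=\kappa p\,\phi'(p)=\frac{n\kappa cp^n}{(1+(p/K)^n)^2}\ \ge\ \frac{n\kappa c}4\,p^n .
\]
Put $q:=n/N>1$. Since $\sum_id_i=bp+\sum_i\delta_i$ is only linear in $p$,
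Corollary~\ref{cor:secant} gives a constant $C_0$ such that
$\limsup_t\av{p^q}_t\le C_0$ for almost every solution.

Choose $M>0$ with $b\,(e^{-M}+C_0e^{-(q-1)M})\le\varepsilon/2$, and let
\[
E:=\{t\ge0:|w(t)|\le M\},\qquad \omega:=\varepsilon e^{-M}/(2b).
\]
On $E$ we have $p\le e^M$, and off $E$ we have $p\le e^{-M}+e^{-(q-1)M}p^q$. It
suffices to show that, for large $A$,
\begin{equation}\label{density}
|E\cap[0,t]|\le\omega\,(t+1)\qquad\text{for all }t .
\end{equation}
Indeed, we then have $b\limsup_t\av{p}_t\le\varepsilon$, and the result follows
from \eqref{recover} because $p$ is bounded.

Let $P:=(Q(0)A/(2\kappa c))^{1/n}$, and take $A$ so large that $P>e^M$. Consider
the components of the open set $\{t>0:p(t)<P\}$, which contains
$E\setminus\{0\}$. Leave those of length at most $1/P$ uncut; at their right
endpoints $p=P$. Cut each of the others into intervals with lengths between
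$1/(2P)$ and $1/P$. Since $1/P<1$, \eqref{density} follows if $E$ occupies at
most a fraction $\omega$ of each resulting interval.

Suppose that $E$ occupies a larger fraction of one of them, $[t_0,t_0+h]$. On this
interval, define
\[
W(t):=w(t)+b\int_{t_0}^tp(s)\,ds .
\]
Then $0\le W-w\le b$ and $\dot W=A-\kappa y$. The equations for $z$ say that
$Q(D)y=\phi(p)$, so
\[
Q(D)\dot W=Q(0)A-\kappa\phi(p).
\]
By the choice of $P$, the right side lies between $Q(0)A/2$ and $Q(0)A$.
Lemma~\ref{lem:sublevel} therefore applies to
\[
V(s)=\frac{W(t_0+hs)}{M+b},\qquad \nu=\frac{h^NQ(0)A}{2(M+b)} .
\]
It shows that $h^NA\le C$, and that $|w|\le C$ on the interval. For a cut
interval, however, $h^NA\ge A/(2P)^N$, which tends to infinity with $A$ because
$n>N$. For an uncut interval, $w=\ln P$ at an endpoint, and this also tends to
infinity. In both cases we have a contradiction for large $A$.
\end{proof}

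\subsection{Four regimes without positive feedback}

\begin{theorem}\label{thm:four}
Suppose that $2\le m<n-1$, fix $b,c,\kappa,\delta_1,\dots,\delta_m$, and put
$G=\kappa c/Q(0)$. For every sufficiently small $a>0$, there are numbers
$0<\lambda_1<\lambda_2<\lambda_3<\lambda_4$ such that, for the system with
production term \eqref{hill}, any $K>2(a+\lambda_4)/b$, and constant $\lambda$:
\begin{enumerate}
\item if $0<\lambda<\lambda_1$, then $u(t)\to0$ for every initial state;
\item if $\lambda_2\le\lambda\le\lambda_3$, then $u(t)\to\infty$ for every
initial state;
\item if $\lambda_4\le\lambda\le bK/2-a$, then $u(t)\to0$ for almost every
initial state;
\item if $\lambda>GK^n$, then $u(t)\to\infty$ for every initial state.
\end{enumerate}
For $K=\infty$, the third range is unbounded and the fourth is absent.
\end{theorem}

\begin{proof}
By \eqref{plimsup} and the linear equations for $z$,
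\[
\limsup_{t\to\infty}\kappa y(t)\le G\min\{A/b,\,K\}^n .
\]
Thus $u\to\infty$ whenever $\lambda$ exceeds the right side, which proves the
fourth statement. Since $n>1$, we can fix $0<\lambda_2<\lambda_3$ such that
$\lambda>G(\lambda/b)^n$ on $[\lambda_2,\lambda_3]$. For small $a$, we still have
$\lambda>G((a+\lambda)/b)^n$ there, which proves the second statement. We also
take $a$ so small that $\lambda_1:=\frac12G(a/b)^n<\lambda_2$.

The third statement is Proposition~\ref{prop:fast} with $\varepsilon=a/2$ and
$\lambda_4:=\max\{A_0,2\lambda_3\}$.

For the first, let $0<\lambda<\lambda_1$. Eventually $p\le K$, and then
$\phi(p)\ge cp^n/2$. Since $z$ is bounded, averaging its equations gives
$Q(0)\av{y}_t=\av{\phi(p)}_t+o(1)$. By \eqref{sysc} and Jensen's inequality on
the one hand, and by \eqref{recover} on the other,
\[
\frac1t\ln u(t)\ \le\
\min\Big\{\lambda-\tfrac12G\av{p}_t^{\,n},\ \ b\av{p}_t-a\Big\}+o(1).
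\]
Choose $p_1\in(0,a/b)$ with $\lambda<\frac12Gp_1^n$. If $\av{p}_t\ge p_1$, the
minimum is at most $\lambda-\frac12Gp_1^n$, and otherwise it is at most $bp_1-a$.
Both numbers are negative, so $u(t)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW}
K.J. \AA str\"om and B.~Wittenmark.
\newblock {\em Adaptive Control}, second edition.
\newblock Addison-Wesley, 1995.

\bibitem{BIR}
T.~Berger, A.~Ilchmann, and E.P. Ryan.
\newblock Funnel control -- a survey.
\newblock arXiv:2310.03449, 2023.

\bibitem{CGP}
J.~Clairambault, S.~Gaubert, and B.~Perthame.
\newblock An inequality for the Perron and Floquet eigenvalues of monotone
differential systems and age structured equations.
\newblock arXiv:0704.3820, 2007.

\bibitem{Hormander}
L.~H\"ormander.
\newblock Hypoelliptic second order differential equations.
\newblock {\em Acta Math.}, 119:147--171, 1967.

\bibitem{KGM}
R.~Katz, G.~Giordano, and M.~Margaliot.
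\newblock Instability of equilibrium and convergence to periodic orbits in
strongly 2-cooperative systems.
\newblock arXiv:2503.09155, 2025.

\bibitem{MN}
J.~Mallet-Paret and R.D. Nussbaum.
\newblock Tensor products, positive linear operators, and delay-differential
equations.
\newblock {\em J. Dynam. Differential Equations}, 25:843--905, 2013.

\bibitem{MS}
J.~Mallet-Paret and H.L. Smith.
\newblock The Poincar\'e--Bendixson theorem for monotone cyclic feedback systems.
\newblock {\em J. Dynam. Differential Equations}, 2:367--421, 1990.

\bibitem{Mierczynski}
J.~Mierczy\'nski.
\newblock Lower estimates of top Lyapunov exponent for cooperative random systems
of linear ODEs.
\newblock {\em Proc. Amer. Math. Soc.}, 143:1127--1135, 2015.

\bibitem{Muldowney}
J.S. Muldowney.
\newblock Compound matrices and ordinary differential equations.
\newblock {\em Rocky Mountain J. Math.}, 20:857--872, 1990.

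\bibitem{Nussbaum}
R.D. Nussbaum.
\newblock Some remarks on a conjecture in parameter adaptive control.
\newblock {\em Systems Control Lett.}, 3:243--246, 1983.

\bibitem{Sontag06}
E.D. Sontag.
\newblock Passivity gains and the ``secant condition'' for stability.
\newblock {\em Systems Control Lett.}, 55:177--183, 2006.

\bibitem{Sontag16}
E.D. Sontag.
\newblock A remark on incoherent feedforward circuits as change detectors and
feedback controllers.
\newblock arXiv:1602.00162, 2016.

\bibitem{Sontag17}
E.D. Sontag.
\newblock A dynamic model of immune responses to antigen presentation predicts
different regions of tumor or pathogen elimination.
\newblock {\em Cell Systems}, 4:231--241, 2017.

\bibitem{Thron}
C.D. Thron.
\newblock The secant condition for instability in biochemical feedback control I.
\newblock {\em Bull. Math. Biol.}, 53:383--401, 1991.

\bibitem{TO}
J.J. Tyson and H.G. Othmer.
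\newblock The dynamics of feedback control circuits in biochemical pathways.
\newblock {\em Prog. Theor. Biol.}, 5:1--62, 1978.

\bibitem{WYZ}
Y.~Wang, J.~Yao, and Y.~Zhang.
\newblock Prevalent behavior and almost sure Poincar\'e--Bendixson theorem for
smooth flows with invariant $k$-cones.
\newblock arXiv:2202.13128, 2022.

\bibitem{WM}
E.~Weiss and M.~Margaliot.
\newblock A generalization of linear positive systems with applications to
nonlinear systems: Invariant sets and the Poincar\'e--Bendixson property.
\newblock {\em Automatica}, 123:109358, 2021.

\end{thebibliography}

\end{document}
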